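# Mixing Times of Smooth Gaussian Covariates: Cutoff and a Tracy–Widom Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Kernel Mean Matching (KMM) with dependent samples involve the $\beta$-mixing constants of the covariates, whereas practical corrections use their correlation length $\ell$. We determine how the two are related for Gaussian covariates. For the squared-exponential correlation, $\beta(k)$ falls from nearly one to nearly zero at lag $(2\log 2)\ell^2$, in a window of order $\ell^{2/3}$. Inside this window, the mutual information between past and future converges, per coordinate, to $-\frac12\log F_{\rm GUE}$, where $F_{\rm GUE}$ is the Tracy–Widom distribution function. Any fixed amount of observation noise moves the transition to $\frac2\pi\ell\sqrt{2\log\ell}$ and leaves its profile unchanged. More generally, we locate the mixing time non-asymptotically for every scale mixture of squared-exponential correlations with a finite second moment. Under refinement of the sampling grid, the transition is abrupt exactly when the continuous-time process is deterministic. Consequently, block coupling can understate the effective sample size of KMM by a factor of order $\ell$.

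## 1 Introduction

Learning from dependent data is often analysed by cutting the sample into nearly independent blocks. The required block length is the $\beta$-mixing time. Since it is hard to observe, one is tempted to identify it with the correlation length.

Zaytsev, Koldasbayeva and Serov (2026) use both scales in their study of KMM. Their risk bound assumes $\beta(k)\le c_1e^{-c_2k}$ with unspecified constants. Their computable effective sample sizes and synthetic experiments use Gaussian covariates with correlation $r_k=\exp(-k^2/2\ell^2)$, for which the input effective sample size is about $n/(\sqrt{2\pi}\,\ell)$. This raises a question: *what are the mixing coefficients of that sequence?*

We show that the sequence stays almost completely dependent for a number of correlation lengths proportional to $\ell$. It then becomes almost independent within a vanishing fraction of one correlation length. Our contributions are the following.

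1. For a class containing the Matérn and squared-exponential kernels and the rational quadratic kernels of shape greater than $3/2$, with or without noise, we locate the mixing time at an explicit spectral integral (Theorem 1).
2. We prove that a finely sampled process in this class has cutoff if and only if Krein's logarithmic integral diverges (Theorem 2).
3. For the squared-exponential kernel, with or without noise, we find the location, window and limiting profile of the cutoff (Theorem 3).
4. We quantify what block coupling loses in the KMM bound (Section 3.5).

## 2 Related Work

Yu and Szepesvári (2012) analysed KMM for independent samples. Zaytsev et al. (2026) extended the analysis using block coupling and the Bernstein inequality of Merlevède et al. (2009).

Classical theory characterises *whether* a given Gaussian sequence is $\beta$-mixing (Ibragimov and Rozanov, 1978). It also identifies the past–future canonical correlations with the singular values of a Hankel operator (Peller and Khrushchev, 1982; Jewell and Bloomfield, 1983), which is our starting point. The standard quantitative estimate bounds the maximal correlation by the trigonometric approximation error of the spectral density divided by its minimum (Kolmogorov and Rozanov, 1960). For the squared-exponential kernel it becomes informative only at lag $(\pi+o(1))\ell^2$, and it gives no lower bound. Clark et al. (2019) evaluated the past–future information of this kernel when there is no gap. We know of no earlier result locating its mixing transition.

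Cutoff is mostly studied for Markov chains (Diaconis, 1996), where a Tracy–Widom profile occurs for the asymmetric exclusion process (Bufetov and Nejjar, 2022). In the noiseless case, our Hankel symbol also describes the diagonal slice of a volume-weighted random plane partition (Okounkov and Reshetikhin, 2003). The facet edge of that model has Airy fluctuations (Ferrari and Spohn, 2003). The Airy asymptotics of this particular symbol are therefore a known phenomenon, and what is new there is their meaning for mixing. The noisy case and Theorems 1–2 lie outside that model.

Our general bound rests on an inequality for theta functions. It follows from Jacobi's addition formula and was extended to arbitrary lattices by Regev and Stephens-Davidowitz (2017). We show that it survives mixing over length-scales.

**Table 1: Results for the noiseless squared-exponential sequence.**

| Reference | Quantity | Conclusion |
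|---|---|---|
| Zaytsev et al. (2026) | Integrated autocorrelation | $\sim\sqrt{2\pi}\,\ell$ |
| Kolmogorov–Rozanov estimate | Maximal correlation | Small after $(\pi+o(1))\ell^2$ |
| Clark et al. (2019) | Information without a gap | Order $\ell^4$ |
| **This paper** | **$\beta$, maximal correlation, information** | **Cutoff at $(2\log2)\ell^2$, with window and profile** |

## 3 Theory

### 3.1 Problem Setup

Let $(\xi_i)_{i\in\mathbb Z}$ be a centred stationary Gaussian sequence in $\mathbb R^d$. Its coordinates are independent, each with unit variance and correlation $r_k$. The covariates $X_i$ are the images of $\xi_i$ under a fixed measurable injection, which does not change the mixing coefficients. Affine maps give the model of Zaytsev et al., and bounded maps give compactly supported covariates.

**Assumption 1 (Scale Mixture).** For a probability measure $\mu$ on $[0,\infty)$,
$$r_k=\int e^{-k^2/2t^2}\,\mu(dt),\qquad \sum_{k\in\mathbb Z}k^2r_k<\infty .$$
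The value $t=0$ represents white noise, with correlation $\mathbf 1\{k=0\}$.

By Schoenberg (1938), scale mixtures include all continuous isotropic correlation functions that are valid in every dimension.

Consider the past $(\xi_i)_{i\le0}$ and the future $(\xi_i)_{i\ge k}$, where $k\ge1$. Let $\beta(k)\in[0,1]$ be the total variation distance between their joint law and the product of their laws. Let $I(k)$ be their mutual information, and $\rho(k)$ the supremum of correlations between their linear statistics. Put
$$k_{\rm mix}(\varepsilon)=\min\{k\ge1:\beta(k)\le\varepsilon\}.$$
A family of sequences has *cutoff* if $k_{\rm mix}(\varepsilon)/k_{\rm mix}(1/2)\to1$ for every $\varepsilon\in(0,1)$.

With $f(\theta)=\sum_kr_ke^{ik\theta}$, define three time scales:
$$\tau=f(0),\qquad W^2=\max\Big\{1,\ \frac1\tau\sum_kk^2r_k\Big\},\qquad T=\frac1{4\pi}\int_{-\pi}^{\pi}\frac{\log(f(0)/f(\theta))}{\sin^2(\theta/2)}\,d\theta. \tag{1}$$
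Thus $\tau$ is the integrated autocorrelation time and $W$ is a correlation length. Positive constants $c,C$ may change between occurrences.

### 3.2 Main Mixing Bound

**Theorem 1 (Location of the Mixing Time).** There is a universal constant $C$ such that the following hold under Assumption 1, with $x=|k-T|/W$.

(a) If $1\le k<T$, then $\rho(k)\ge1-Cx^{-2}$ and $\beta(k)\ge1-Cx^{-2/3}$.

(b) If $k\ge T+W$, then
$$\max\Big\{\rho(k),\frac{\beta(k)}{\sqrt d}\Big\}\le C\Big[x^{-2}+\Big(1+\frac TW\Big)e^{-x^2/8}\Big].$$

In particular,
$$T-C_\varepsilon W\le k_{\rm mix}(\varepsilon)\le T+C_{\varepsilon,d}\,W\sqrt{\log(2+T/W)}, \tag{2}$$
and for fixed $d$ every family with $T/W\to\infty$ has cutoff at $T$.

**Interpretation.** If $\sum_{j\ge0}\psi_je_{i-j}$ is the Wold representation of one coordinate, then $T=2\sum_jj\psi_j/\sum_j\psi_j$. The mixing time is therefore close to *twice the mean lag*. The past is generated by forward innovations and the future by backward innovations. These two white noises differ by a frequency-dependent delay. We prove that the delay is largest at frequency zero, where it equals $T$.

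### 3.3 A Criterion for Cutoff

Fix a kernel $\kappa(x)=\int_{(0,\infty)}e^{-x^2/2t^2}\mu_1(dt)$ with $\kappa(0)=1$ and $\int x^2\kappa(x)\,dx<\infty$. Set
$$S(\omega)=\int_{\mathbb R}\kappa(x)e^{i\omega x}dx,\qquad \mathcal K=\frac2\pi\int_0^\infty\log\frac{S(0)}{S(\omega)}\,\frac{d\omega}{\omega^2}\in(0,\infty].$$
By Krein's theorem (Krein, 1945), $\mathcal K=\infty$ exactly when the continuous-time process with covariance $\kappa$ is determined by its past.

**Theorem 2 (Cutoff Criterion).** Let $r_k=\kappa(k/\ell)$ and $\ell\to\infty$, with $d$ fixed. Then $T/\ell\to\mathcal K$, and cutoff occurs if and only if $\mathcal K=\infty$. In that case $k_{\rm mix}(\varepsilon)\sim T$. Otherwise $k_{\rm mix}(\varepsilon)\asymp\ell$ for each $\varepsilon\in(0,1)$.

### 3.4 The Tracy–Widom Profile

Let $A_s$ be the operator on $L^2(0,\infty)$ with kernel $\operatorname{Ai}(s+x+y)$. Its square is unitarily equivalent to the compression to $L^2(s,\infty)$ of the Airy kernel, a nonzero orthogonal projection on $L^2(\mathbb R)$. Moreover $F_{\rm GUE}(s)=\det(1-A_s^2)\in(0,1)$ (Tracy and Widom, 1994).

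For a sequence $\lambda$ in $[0,1]$, take independent standard bivariate normal pairs, with $d$ pairs of correlation $\lambda_j$ for each $j$. Let $\Psi_d(\lambda)$ be the total variation distance between their law and the law obtained when all correlations are zero. Write $\lambda(A)$ for the decreasing singular values of $A$.

**Theorem 3 (Squared-Exponential Covariates).** Fix $d$ and $\eta\in[0,1)$, and let
$$r_k=(1-\eta)e^{-k^2/2\ell^2}+\eta\,\mathbf 1\{k=0\}.$$
Define
$$(T_\ell,w_\ell)=\begin{cases}\big((2\log2)\,\ell^2,\ \ (\ell/2)^{2/3}\big),&\eta=0,\\[4pt] \Big(\dfrac2\pi\,\ell\sqrt{2\log\ell},\ \ \ell\Big(\dfrac{2}{\pi^2\log\ell}\Big)^{1/6}\Big),&\eta>0.\end{cases}$$
If $\ell\to\infty$ and $(k-T_\ell)/w_\ell\to s\in\mathbb R$, then
$$I(k)\to-\frac d2\log F_{\rm GUE}(s),\qquad \rho(k)\to\|A_s\|,\qquad \beta(k)\to\Psi_d(\lambda(A_s)).$$
The last two limits lie in $(0,1)$. They tend to $1$ as $s\to-\infty$ and to $0$ as $s\to+\infty$. For all sufficiently large $\ell$ and all $k\ge1$,
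$$\beta(k)\le C_\eta\sqrt d\,\exp\Big(-\frac{k-T_\ell}{2w_\ell}\Big). \tag{3}$$

**Interpretation.** In both cases $w_\ell\ll\ell\ll T_\ell$. The case $\eta>0$ shows that the phenomenon does not require exact observations. Inequality (3) supplies geometric mixing constants for the model of Zaytsev et al.

### 3.5 Application to Risk Estimation

The RKHS concentration bound of Zaytsev et al. couples blocks of a length $q$ for which $\beta(q)$ is small. For their covariates, Theorem 3 forces $q\ge(2\log2-o(1))\ell^2$, which leaves $O(n/\ell^2)$ blocks. Coupling only neighbouring finite blocks does not improve this order (Remark 1 in Appendix F).

To see that the loss belongs to the coupling method, we record a consequence of known Gaussian decoupling inequalities (Klein et al., 1982; Chen et al., 2015). Assume covariate shift with density ratio $\omega^*\le B$, and a feature map into a separable RKHS $\mathcal H$ with $\|\Phi\|_{\mathcal H}\le C_\Phi$. Responses lie in $[0,1]$, their regression function $m$ lies in $\mathcal H$, and the residuals are independent and centred given all covariates.

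KMM chooses $\hat w\in[0,B]^{n_{\rm tr}}$ to minimise the distance between the weighted source feature mean and the target sample's feature mean. It estimates $\mu_{\rm te}=\mathbb E_{\rm te}m(X)$ by $\hat\mu_{\rm KMM}=n_{\rm tr}^{-1}\sum_i\hat w_iY_i$.

**Proposition 1 (KMM without Mixing Constants).** Suppose both covariate sequences are as in Section 3.1, with $n_{\rm tr}\ge\tau_{\rm tr}$ and $n_{\rm te}\ge\tau_{\rm te}$. With probability at least $1-\delta$,
$$|\hat\mu_{\rm KMM}-\mu_{\rm te}|\le B\sqrt{\frac{\log(6/\delta)}{2n_{\rm tr}}}+6C_\Phi\|m\|_{\mathcal H}\sqrt{\log\frac9\delta}\,\Big(B\sqrt{\frac{\tau_{\rm tr}}{n_{\rm tr}}}+2\sqrt{\frac{\tau_{\rm te}}{n_{\rm te}}}\Big).$$

An effective sample size of $n/\tau$ is thus always available. In the setting of Theorem 2, the number of coupled blocks can match this order exactly when $\mathcal K<\infty$.

## 4 Examples

Table 2 evaluates the theory for the standard kernels. Every row has $\tau\asymp W\asymp\ell$, so these correlation scales cannot distinguish the four behaviours.

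**Table 2: Mixing as $\ell\to\infty$.**

| Kernel | Leading term of $T$ | Cutoff window |
|---|---|---|
| Matérn, $S(\omega)\propto(2\nu+\omega^2)^{-\nu-1/2}$ | $\frac{2\nu+1}{\sqrt{2\nu}}\,\ell$ | No cutoff |
| Rational quadratic, $(1+x^2/2a)^{-a}$, $a>3/2$ | $\frac{2\sqrt{2a}}{\pi}\,\ell\log\ell$ | $O(\ell\sqrt{\log\log\ell})$ |
| Squared-exponential with fixed noise | $\frac2\pi\,\ell\sqrt{2\log\ell}$ | $\asymp\ell(\log\ell)^{-1/6}$ |
| Squared-exponential | $(2\log2)\,\ell^2$ | $\asymp\ell^{2/3}$ |

For the last row with $\ell=100$, the formulas give $\tau\approx251$, $T_\ell\approx13{,}863$ and $w_\ell\approx14$. At $\ell=6$, the largest value in the ablations of Zaytsev et al., they give $T_\ell\approx50$, about half of that paper's default sample size.

## 5 Conclusion and Limitations

For Gaussian covariates with scale-mixture correlations, the mixing time is located by the mean lag of the Wold representation. Under fine sampling it separates from the correlation length exactly when the continuous-time process is deterministic, and the transition is then abrupt.

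**Limitations and Future Work.** We treat equally spaced observations with a one-dimensional index, and we report no simulations. We do not know whether the logarithm in (2) is necessary. In the noisy case of Theorem 3, the scales separate only by powers of $\log\ell$, so the limit may be approached slowly. Finding the profile for rational quadratic kernels remains open.

# Supplementary Materials

## A Reduction to a Hankel Operator

Write $f=\int f_t\,\mu(dt)$, where $f_0=1$ and, by Poisson summation,
$$f_t(\theta)=\sum_ke^{-k^2/2t^2}e^{ik\theta}=\sqrt{2\pi}\,t\sum_{j\in\mathbb Z}e^{-t^2(\theta-2\pi j)^2/2}\qquad(t>0). \tag{4}$$
The function $f$ is even, positive and $C^2$. Hence $\log f=c_0+2\sum_{j\ge1}c_j\cos j\theta$ with $\sum j|c_j|<\infty$. Define
$$h(z)=\exp\Big(\frac{c_0}2+\sum_{j\ge1}c_jz^j\Big),\qquad \varphi(\theta)=2\sum_{j\ge1}c_j\sin j\theta .$$
Then $|h(e^{i\theta})|^2=f(\theta)$, and
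$$e^{i\varphi(\theta)}=\frac{h(e^{i\theta})}{h(e^{-i\theta})}=\frac{f(\theta)}{h(e^{-i\theta})^2}=:\sum_{m\in\mathbb Z}b_me^{im\theta}. \tag{5}$$
The $b_m$ are real. Since $\varphi$ is $C^1$, the matrix $H_k=(b_{k+a+a'})_{a,a'\ge0}$ is Hilbert–Schmidt.

**Lemma 1 (Canonical Correlations).** With $\lambda=\lambda(H_k)$,
$$\rho(k)=\lambda_1,\qquad I(k)=-\tfrac d2\log\det(1-H_k^2),\qquad \beta(k)=\Psi_d(\lambda).$$
For every decreasing square-summable sequence $\lambda$ in $[0,1]$,
$$\max\{\lambda_1/\pi,\ 1-3(1-\lambda_1)^{1/3}\}\le\Psi_d(\lambda)\le\sqrt{2d}\,\|\lambda\|_2. \tag{6}$$
If $\lambda_1<1$, then $\Psi_d(\lambda)<1$ and $\Psi_d$ is continuous at $\lambda$ in the norm $\|\cdot\|_2$.

*Proof.* The identities are classical, and we recall the argument. Identify a coordinate at time $j$ with $e^{ij\theta}\in L^2(f\,d\theta/2\pi)$. Both $h$ and $1/h$ have absolutely convergent Taylor series. The past and future therefore have orthonormal bases $e^{-ia\theta}/h(e^{-i\theta})$ and $e^{i(k+a')\theta}/h(e^{i\theta})$, where $a,a'\ge0$. By (5), their cross-covariance matrix is $H_k$.

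Its singular value decomposition splits the variables into independent pairs with correlations $\lambda_j$, together with variables independent of everything else. This gives the three identities.

For the lower bounds, let $(Z,Z')$ be a pair with correlation $\lambda_1$. The event $ZZ'>0$ has probability $\frac12+\frac1\pi\arcsin\lambda_1$, against $\frac12$ under independence. With $u=(1-\lambda_1)^{1/3}$, the event $|Z-Z'|\le u$ has probability at least $1-2u$ by Chebyshev's inequality, against at most $u$ under independence.

The upper bound is trivial if $\|\lambda\|_2^2>1/2$. Otherwise the relative entropy $-\frac d2\sum\log(1-\lambda_j^2)$ is at most $d\|\lambda\|_2^2$, and Pinsker's inequality applies.

If $\lambda_1<1$, this relative entropy is finite, so $\Psi_d(\lambda)<1$. Finally, two pairs whose correlations $u,u'$ are bounded away from one have relative entropy $O((u-u')^2)$. Additivity and Pinsker's inequality give continuity. ∎

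## B The Delay Is Largest at Frequency Zero

Put $F_t=f_t/f_t(0)$ and $\bar\mu(dt)=f_t(0)\mu(dt)/\tau$, a probability measure. Let
$$F=f/\tau=\int F_t\,\bar\mu(dt),\qquad U=-\log F .$$

**Lemma 2 (Parallelogram Inequality).** For all real $\theta,x$,
$$U(\theta+x)+U(\theta-x)\le2U(\theta)+2U(x). \tag{7}$$
The function $F_t(\theta)$ is nonincreasing in $t$. For $|\theta|\le\pi$,
$$F_t(\theta)\le2e^{-t^2\theta^2/2},\qquad 0\le U(\theta)\le\min\{W^2\theta^2/2,\ 4T|\theta|\}. \tag{8}$$

*Proof.* We use two identities of Jacobi (Whittaker and Watson, 1927, Chapter 21). The triple product states that
$$f_t(\theta)\propto\prod_{j\ge1}\big|1+e^{-(j-1/2)/t^2}e^{i\theta}\big|^2,\quad\text{so}\quad F_t(\theta)=\prod_{j\ge1}\Big(1-\operatorname{sech}^2\Big(\frac{2j-1}{4t^2}\Big)\sin^2\frac\theta2\Big). \tag{9}$$
Thus $F_t(\theta)$ is nonincreasing both in $t$ and in $\theta\in[0,\pi]$. The addition formula is
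$$\vartheta_3(u+v)\vartheta_3(u-v)\vartheta_3(0)^2=\vartheta_3(u)^2\vartheta_3(v)^2+\vartheta_1(u)^2\vartheta_1(v)^2 .$$
As $f_t(\theta)=\vartheta_3(\theta/2)$ with nome $e^{-1/2t^2}$, it gives $F_t(\theta+x)F_t(\theta-x)\ge F_t(\theta)^2F_t(x)^2$. By Cauchy–Schwarz, followed by Chebyshev's association inequality for two nonincreasing functions of $t$,
$$\sqrt{F(\theta+x)F(\theta-x)}\ge\int F_t(\theta)F_t(x)\,\bar\mu(dt)\ge F(\theta)F(x).$$
This proves (7).

For $0\le\theta\le\pi$, factor $e^{-t^2\theta^2/2}$ out of the sum in (4). The $j$th remaining term is at most $e^{-2\pi^2t^2j^2}$ for $j\le0$, and at most $e^{-2\pi^2t^2(j-1)^2}$ for $j\ge1$. Their sum is at most twice the sum at $\theta=0$, which bounds $F_t$.

By (7), $U(2\theta)\le4U(\theta)$. Iterating gives $U(\theta)\le U''(0)\theta^2/2\le W^2\theta^2/2$. Since $U$ is nonnegative and nondecreasing on $[0,\pi]$, (1) gives
$$T\ge\pi^{-1}U(\theta/2)\cot(\theta/4)\ge U(\theta/2)/\theta\ge U(\theta)/(4\theta)\qquad(0<\theta\le\pi).\qquad∎$$

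**Lemma 3 (Phase Estimates).** For all $y>0$ and real $\theta$,
$$|h(e^{-y-i\theta})|^2\ge e^{-Ty}f(\theta). \tag{10}$$
For $|\theta|\le\pi$,
$$|\varphi(\theta)-T\theta|\le CW^2\theta^2. \tag{11}$$

*Proof.* We have $U=2\sum_{j\ge1}c_j(1-\cos j\theta)$ and $\int_{-\pi}^\pi(1-\cos jx)\sin^{-2}(x/2)\,dx=4\pi j$. Termwise integration yields
$$\varphi'(\theta)=\frac1{8\pi}\int_{-\pi}^\pi\frac{U(\theta+x)+U(\theta-x)-2U(\theta)}{\sin^2(x/2)}\,dx.$$
Consequently (7) gives $\varphi'(\theta)\le\varphi'(0)=T$. The identity $\varphi'(0)=2h'(1)/h(1)$ is the mean-lag formula of Section 3.2.

The Poisson kernel
$$P_y(x)=\frac{\sinh y}{4\pi\big(\sinh^2(y/2)+\sin^2(x/2)\big)}$$
is a probability density on $[-\pi,\pi]$ with Fourier multipliers $e^{-|j|y}$. Hence
$$\log\frac{f(\theta)}{|h(e^{-y-i\theta})|^2}=2\sum_{j\ge1}c_j(1-e^{-jy})\cos j\theta=\int_0^y(P_u*\varphi')(\theta)\,du\le Ty,$$
which is (10).

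At $\theta=0$, the series in the last display equals $\int UP_y$. Therefore
$$\begin{aligned}\int_{-\pi}^\pi(T-\varphi'(x))\int_0^yP_u(x)\,du\,dx&=Ty-\int UP_y\le T\sinh y-\int UP_y\\&=\sinh^2\frac y2\int_{-\pi}^\pi\frac{U(x)}{\sin^2(x/2)}P_y(x)\,dx\le\frac{\pi^2W^2}2\sinh^2\frac y2,\end{aligned}$$
where the last step uses (8). For $|x|\le y\le\pi$,
$$\int_0^yP_u(x)\,du=\frac1{2\pi}\log\Big(1+\frac{\sinh^2(y/2)}{\sin^2(x/2)}\Big)\ge\frac{\log2}{2\pi}.$$
Since $T-\varphi'$ is even and nonnegative, we obtain $0\le Ty-\varphi(y)\le CW^2y^2$. As $\varphi$ is odd, (11) follows. ∎

## C Proof of the Main Mixing Bound (Theorem 1)

**Part (a).** Let $N=\lfloor T\rfloor-k\ge0$. Take the unit vector with $v_a\propto\sin\frac{\pi(a+1)}{N+2}$ for $0\le a\le N$ and $v_a=0$ otherwise. Put $\hat v(\theta)=\sum_av_ae^{-ia\theta}$. Symmetry about $N/2$ gives $\hat v^2=e^{-iN\theta}|\hat v|^2$, so
$$\langle H_kv,v\rangle=\frac1{2\pi}\int_{-\pi}^\pi\cos\big(\varphi(\theta)-\lfloor T\rfloor\theta\big)\,|\hat v(\theta)|^2\,d\theta .$$
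By (11), $W\ge1$ and the inequality $1-\cos(u+u')\le u^2/2+|u'|$, the cosine is at least $1-CW^2\theta^2$. Parseval's identity gives
$$\frac1{2\pi}\int_{-\pi}^\pi\theta^2|\hat v|^2\,d\theta\le\frac{\pi^2}4\sum_{a\in\mathbb Z}(v_{a+1}-v_a)^2=\pi^2\sin^2\frac{\pi}{2N+4}\le\frac C{(T-k)^2}.$$
Thus $\rho(k)\ge1-Cx^{-2}$, and (6) gives the bound on $\beta(k)$.

**Part (b), Step 1: a bound on the coefficients.** By (5), $b_m=\int b_m^{(t)}\mu(dt)$, where $b^{(t)}_m$ is the $m$th Fourier coefficient of $f_t(\theta)h(e^{-i\theta})^{-2}$. This periodic function is holomorphic in the lower half-plane and continuous up to the real axis. Formula (4) gives $|f_t(\theta-iy)|\le e^{t^2y^2/2}f_t(\theta)$. Shifting the contour and using (10),
$$|b_m^{(t)}|\le e^{-(m-T)y+t^2y^2/2}\,\frac1{2\pi}\int_{-\pi}^\pi\frac{f_t}f\,d\theta .$$
For $m>T$, take $y=(m-T)/t^2$, or let $y\to\infty$ when $t=0$. Then
$$|b_m|\le\int e^{-(m-T)^2/2t^2}\,\gamma(dt),\qquad \gamma(dt):=\Big(\frac1{2\pi}\int_{-\pi}^\pi\frac{F_t}F\,d\theta\Big)\bar\mu(dt),$$
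and $\gamma$ is a probability measure.

Let $D=k-T=xW$, so that $x\ge1$. We have $\|H_k\|_{\rm HS}^2=\sum_{j\ge0}(j+1)b_{k+j}^2$ and $\sum_{j\ge0}(j+1)e^{-j^2/t^2}\le C(1+t)^2$. Minkowski's inequality therefore gives
$$\|H_k\|_{\rm HS}\le C\int(1+t)e^{-D^2/2t^2}\,\gamma(dt). \tag{12}$$

**Step 2: scales $t\ge2W$.** Here (8) gives $F_t/F\le2e^{-3t^2\theta^2/8}$, so $\gamma(dt)\le Ct^{-1}\bar\mu(dt)$. For $t\ge1$ we have $t^2f_t(0)\le C\sum_jj^2e^{-j^2/2t^2}$, whence $\int_{t\ge1}t^2\bar\mu(dt)\le CW^2$. Since $e^{-D^2/2t^2}\le2t^2/D^2$, these scales contribute at most $Cx^{-2}$ to (12).

**Step 3: scales $t<2W$.** For $s>0$, monotonicity in $t$ and (8) give
$$\gamma([s,\infty))\le\frac1\pi\int_0^\pi\min\Big\{1,\frac{F_s}F\Big\}d\theta\le\frac1\pi\int_0^\infty\min\{1,2e^{4T\theta-s^2\theta^2/2}\}\,d\theta\le C\Big(\frac T{s^2}+\frac1s\Big).$$
The last inequality follows by splitting at $\theta=16T/s^2$. Decompose $(0,2W)$ into the intervals $[s,2s)$ with $s=2^{-j}W$, $j\ge0$. The contribution to (12) is at most
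$$Ce^{-x^2/8}+C\sum_{j\ge0}\Big(1+\frac{2^jT}W\Big)e^{-4^jx^2/8}\le C\Big(1+\frac TW\Big)e^{-x^2/8}.$$
Lemma 1 now gives (b), and (2) follows from (a) and (b). ∎

## D Fine Sampling (Proof of Theorem 2)

Let $V=\log(S(0)/S)$. The kernel $\kappa$ is continuous and decreasing on $[0,\infty)$, so the relevant Riemann sums converge:
$$W^2/\ell^2\to\frac{\int x^2\kappa}{\int\kappa}\in(0,\infty),\qquad U(\omega/\ell)\to V(\omega).$$
By (4), $f(\theta)=\ell\sum_jS(\ell(\theta-2\pi j))\ge\ell S(\ell\theta)$. Also $\tau\le1+\ell S(0)$. With (8), this gives $0\le U(\omega/\ell)\le\min\{C_\kappa\omega^2,V(\omega)+C_\kappa\}$ for $\ell\ge1$ and $0\le\omega\le\pi\ell$. Now
$$\frac T\ell=\frac2\pi\int_0^{\pi\ell}\frac{U(\omega/\ell)}{(2\ell\sin(\omega/2\ell))^2}\,d\omega .$$
Dominated convergence when $\mathcal K<\infty$, and Fatou's lemma otherwise, show that $T/\ell\to\mathcal K$.

If $\mathcal K=\infty$, then $T/W\to\infty$ and (2) gives cutoff at $T$.

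Suppose $\mathcal K<\infty$. Then (2) gives $k_{\rm mix}(\varepsilon)=O(\ell)$. Since $\rho(k)\ge\kappa(k/\ell)$, the second lower bound in (6) gives $k_{\rm mix}(\varepsilon)\ge c_{\varepsilon,\kappa}\ell$. Choose $M$ with $k_{\rm mix}(1/2)\le M\ell$ for large $\ell$, and take $0<\varepsilon<\kappa(2M)/\pi$. The first lower bound in (6) gives $k_{\rm mix}(\varepsilon)>2M\ell$, so there is no cutoff. ∎

**The entries of Table 2.** The Matérn entry follows from $\int_0^\infty\log(1+\omega^2/2\nu)\,\omega^{-2}d\omega=\pi/\sqrt{2\nu}$.

For the rational quadratic kernel, $S(\omega)\asymp(1+|\omega|)^{a-1}e^{-\sqrt{2a}|\omega|}$. Hence $f(\theta)\asymp\ell S(\ell\theta)$ on $[-\pi,\pi]$, and $U(\theta)=\sqrt{2a}\,\ell|\theta|+O(\log(2+\ell|\theta|))$. Using this for $|\theta|\ge1/\ell$, and (8) otherwise, gives $T=\frac{2\sqrt{2a}}\pi\ell\log\ell+O(\ell)$.

The last two rows follow from Theorem 3 and (2).

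## E Airy Asymptotics (Proof of Theorem 3)

### E.1 A Sufficient Condition

**Lemma 4.** Consider a family of sequences with numbers $T'$ and $w\to\infty$. Suppose that, with $y=1/w$,
$$b_m=\frac1{2\pi}\int_{-\pi}^\pi G(y+i\theta)e^{-m(y+i\theta)}d\theta\qquad(m\ge1). \tag{13}$$
Write $u=1+iv$ and $R(v)=G(u/w)e^{-T'u/w}$. Suppose also that
$$R(v)\to e^{u^3/3}\ \text{ for each }v,\qquad |R(v)|\le Ce^{-cv^2}\ \text{ for }|v|\le\pi w. \tag{14}$$
Then $\beta(k)\le C\sqrt d\,e^{-(k-T')/w}$ for all $k\ge1$, and the three limits of Theorem 3 hold whenever $(k-T')/w\to s$.

*Proof.* With $x_m=(m-T')/w$, we have
$$wb_m=\frac1{2\pi}\int_{-\pi w}^{\pi w}R(v)e^{-x_mu}dv,\qquad \operatorname{Ai}(x)=\frac1{2\pi}\int_{\mathbb R}e^{u^3/3-xu}dv .$$
Thus $|wb_m|\le Ce^{-x_m}$, and $wb_m\to\operatorname{Ai}(x)$ whenever $x_m\to x$.

Map the $a$th basis vector to $\sqrt w\,\mathbf 1_{[a/w,(a+1)/w)}\in L^2(0,\infty)$. Then $H_k$ becomes the operator with kernel $wb_{k+\lfloor wx\rfloor+\lfloor wx'\rfloor}$, which is bounded in modulus by $Ce^{-x_k-x-x'}$. Together with (6), this proves the bound on $\beta$.

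If $x_k\to s$, dominated convergence shows that these operators converge to $A_s$ in Hilbert–Schmidt norm. Their squares converge in trace norm, so the determinants converge. Their singular values converge by Mirsky's inequality $\|\lambda(A)-\lambda(A')\|_2\le\|A-A'\|_{\rm HS}$. Finally, $\|A_s\|\le1$ and $F_{\rm GUE}(s)>0$ imply $\|A_s\|<1$. Lemma 1 gives the three limits. ∎

By Lemma 1, the limits of $\rho$ and $\beta$ lie in $(0,1)$. As $s\to+\infty$, $\|A_s\|_{\rm HS}\to0$. As $s\to-\infty$, the compressions of the Airy projection converge strongly to that projection, so $\|A_s\|\to1$. Inequality (6) then gives the stated endpoint values.

It remains to verify (13) and (14) with $w\sim w_\ell$ and $T'=T_\ell+o(w_\ell)$. This also proves (3), which is trivial for $k\le T_\ell$.

### E.2 The Noiseless Case

Take $T'=T_\ell$ and $w=w_\ell$, so that $w^3=\ell^2/4$. Put $s_j=(j-\frac12)/\ell^2$. By (9), $h(z)$ is proportional to $\prod_{j\ge1}(1+e^{-s_j}z)$. Hence (13) holds, by a contour shift, with
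$$G(\zeta)=\prod_{j\ge1}\frac{1+e^{-s_j+\zeta}}{1+e^{-s_j-\zeta}}.$$

**Pointwise limit.** Let $p_j=(1+e^{s_j})^{-1}\le\frac12$. Expanding $\log(1+p_j(e^{\pm\zeta}-1))$ for $|\zeta|\le1/4$ gives
$$\log G(\zeta)=2\zeta\sum_jp_j+\frac{\zeta^3}3\sum_jp_j(1-p_j)(1-2p_j)+O\Big(|\zeta|^5\sum_jp_j\Big).$$
The function $p(s)=(1+e^s)^{-1}$ satisfies $p'=-p(1-p)$. Comparison with integrals gives
$$\sum_jp_j=\ell^2\log2+O(1),\qquad \sum_jp_j(1-p_j)(1-2p_j)\sim\ell^2\int_0^{1/2}(1-2p)\,dp=\frac{\ell^2}4 .$$
As $\ell^2/w^5\to0$, the first part of (14) follows.

**Domination.** Let $\sigma=\sin^2(\theta/2)$ and $a_j^\pm=\operatorname{sech}^2((s_j\mp y)/2)$, so that $a_j^+\ge a_j^-$. Then
$$\frac{|G(y+i\theta)|^2}{G(y)^2}=\prod_j\frac{1-a_j^+\sigma}{1-a_j^-\sigma}\le\exp\Big(-\sigma\sum_j(a_j^+-a_j^-)\Big).$$
For large $\ell$, at least $\ell^2/2$ indices have $s_j\in[1,2]$, and each of these satisfies $a_j^+-a_j^-\ge cy$. Hence $|G(y+i\theta)|\le G(y)e^{-c\ell^2y\theta^2}$ for $|\theta|\le\pi$. With $y=1/w$ and $\theta=v/w$, this reads $|R(v)|\le R(0)e^{-4cv^2}$. Since $R(0)\to e^{1/3}$, (14) holds.

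### E.3 The Noisy Case

Put
$$L=\log\frac{\sqrt{2\pi}(1-\eta)\ell}{\eta},\quad \theta_*=\frac{\sqrt{2L}}\ell,\quad a=\Big(\frac\pi{4L}\Big)^{1/3},\quad w=\frac1{a\theta_*},\quad T'=\frac1{a^3\theta_*}.$$
Then $T'=\frac2\pi\ell\sqrt{2L}$ and $w=\ell\,(2/(\pi^2L))^{1/6}$. Since $L=\log\ell+O(1)$, we have $w\sim w_\ell$ and $T'-T_\ell=O(\ell/\sqrt L)=o(w)$.

**Representation.** Multiplying $f$ by a constant does not change the $b_m$. We may therefore take
$$f(\theta)=N(i\theta)+e^{-L},\qquad N(\zeta)=\sum_{j\in\mathbb Z}e^{\ell^2(\zeta-2\pi ij)^2/2}.$$
The function $e^{-L}h(e^{-i\theta})^{-2}$ has no positive frequencies. So (13) holds with $G(\zeta)=N(\zeta)h(e^{-\zeta})^{-2}$.

For $\operatorname{Re}\zeta>0$, let $Q_\zeta(x)=\zeta/(\pi(\zeta^2+x^2))$. This function has positive real part, and $\int_{\mathbb R}\cos(jx)Q_\zeta(x)\,dx=e^{-j\zeta}$ for $j\ge0$. Hence $2\log h(e^{-\zeta})=\int_{\mathbb R}Q_\zeta\log f$. Define on $\mathbb R$
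$$U_0(x)=\min\{\ell^2x^2/2,\,L\},\qquad E=\log f+U_0\ge0 .$$
Then
$$G(\zeta)=\big[N(\zeta)e^{-\ell^2\zeta^2/2}\big]\,\exp\Big(-\int_{\mathbb R}EQ_\zeta\Big)\,e^{\Lambda(\zeta)},\qquad \Lambda(\zeta)=\frac{\ell^2\zeta^2}2+\int_{\mathbb R}U_0Q_\zeta . \tag{15}$$

**The first two factors.** The termwise estimate in the proof of Lemma 2 bounds the first factor uniformly for $|\operatorname{Im}\zeta|\le\pi$. This factor tends to one uniformly for $|\operatorname{Im}\zeta|\le1$. The second factor has modulus at most one, because $E\ge0$ and $\operatorname{Re}Q_\zeta>0$.

We claim that the second factor tends to one at $\zeta=u/w$, for fixed $u=1+iv$. The estimates on $N$ give $E=o(1)$ uniformly on $|x|\le\theta_*/2$, $E=O(1)$ on $|x|\le\pi$, and $E=O(L)$ everywhere. Also $\int|Q_\zeta|$ depends only on $u$. For large $\ell$ and $|x|\ge\theta_*/2$, we have $|Q_\zeta(x)|\le|\zeta|/x^2$. Therefore
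$$\int|EQ_\zeta|\le o(1)+O(|\zeta|/\theta_*)+O(L|\zeta|)=o(1),$$
because $|\zeta|/\theta_*=a|u|\to0$ and $L/w\to0$.

**The main factor.** For real $\zeta>0$, direct integration gives
$$\int_{\mathbb R}U_0Q_\zeta=\frac{\ell^2}\pi\Big[\zeta\theta_*-\frac{\pi\zeta^2}2+(\zeta^2+\theta_*^2)\arctan\frac\zeta{\theta_*}\Big].$$
The identity extends analytically to $\operatorname{Re}\zeta>0$. Thus
$$\Lambda(u/w)=a^{-3}\chi(au),\qquad \chi(z)=\tfrac12\big[z+(1+z^2)\arctan z\big]=z+\frac{z^3}3+O(z^5).$$
Since $T'/w=a^{-2}$, we obtain $\Lambda(u/w)-T'u/w\to u^3/3$. This proves the first part of (14).

For domination, note that $\chi'(z)=1+z\arctan z$. For $t\ge0$,
$$\operatorname{Im}\arctan(a+it)\ge0,\qquad \operatorname{Re}\arctan(a+it)=\tfrac12\arg(1-a^2-t^2+2ia)\ge\arctan a .$$
It follows that $\frac d{dt}\operatorname{Re}\chi(a+it)=-\operatorname{Im}\chi'(a+it)\le-t\arctan a$. Integrating to $t=a|v|$, and using $\arctan a\ge a/2$ for $a\le1$, gives
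$$\operatorname{Re}\Lambda(u/w)\le\Lambda(1/w)-v^2/4\qquad(v\in\mathbb R).$$
By (15), $|R(v)|\le Ce^{-v^2/4}$ for $|v|\le\pi w$. This proves (14) and completes the proof of Theorem 3. ∎

## F KMM and Block Coupling (Proof of Proposition 1)

We use two published results.

- If $\xi_1,\dots,\xi_n$ are jointly Gaussian standard vectors whose joint covariance matrix is at most $p$ times the identity, then $\mathbb E\prod_ig_i(\xi_i)\le\prod_i(\mathbb Eg_i(\xi_i)^p)^{1/p}$ for measurable $g_i\ge0$ (Chen et al., 2015, Theorem 1).
- A sum $S'$ of $N$ independent centred Hilbert-space vectors of norm at most $R$ satisfies $\mathbb P(\|S'\|\ge x)\le2e^{-x^2/2NR^2}$ (Pinelis, 1994).

The first applies with $p=\tau$, since $f\le\tau$. The second implies $\mathbb Ee^{\|S'\|^2/4NR^2}\le3$.

Let $Z(\xi_i)$ be centred with norm at most $R$, and put $S_n=\sum_{i\le n}Z(\xi_i)$. By projection and monotone convergence, we may assume that $Z$ is finite-dimensional. Let $N=\lceil n/\tau\rceil\le2n/\tau$, let $S'$ be a sum of $N$ independent copies of $Z(\xi_1)$, and let $g$ be an independent standard Gaussian vector. For $a>0$,
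$$\mathbb Ee^{a^2\|S_n\|^2/2}=\mathbb E_g\mathbb Ee^{a\langle g,S_n\rangle}\le\mathbb E_g\big(\mathbb Ee^{a\tau\langle g,Z(\xi_1)\rangle}\big)^N=\mathbb Ee^{a^2\tau^2\|S'\|^2/2}.$$
Here the exponent $n/\tau$ was increased to $N$, which is allowed because the base is at least one by Jensen's inequality. Take $a^2=1/(2N\tau^2R^2)$. Markov's inequality gives, with probability at least $1-\delta/3$,
$$\|S_n/n\|\le R\sqrt{8\tau\log(9/\delta)/n}. \tag{16}$$

Let $\mu_\Phi=\mathbb E_{\rm te}\Phi(X)$. Let $\Delta_{\rm tr}$ and $\Delta_{\rm te}$ be the distances from $\mu_\Phi$ of the $\omega^*$-weighted source feature mean and the target sample's feature mean. They obey (16) with $R=2BC_\Phi$ and $R=2C_\Phi$, respectively.

The weights $\omega^*(X_i)$ are feasible for KMM. The $\hat w$-weighted feature mean is therefore within $\Delta_{\rm tr}+2\Delta_{\rm te}$ of $\mu_\Phi$, and
$$|\hat\mu_{\rm KMM}-\mu_{\rm te}|\le\Big|\frac1{n_{\rm tr}}\sum_i\hat w_i(Y_i-m(X_i))\Big|+\|m\|_{\mathcal H}(\Delta_{\rm tr}+2\Delta_{\rm te}).$$
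As in Zaytsev et al. (2026), Hoeffding's inequality conditional on the covariates bounds the first term by $B\sqrt{\log(6/\delta)/2n_{\rm tr}}$, with probability at least $1-\delta/3$. A union bound and $2\sqrt8<6$ finish the proof. ∎

**Remark 1 (Finite Blocks).** In the noiseless squared-exponential model, each coordinate extends to a smooth process whose $q$th derivative has variance $(2q-1)!!/\ell^{2q}\le(q/\ell^2)^q$. Predict its value at time $2q+1$ by polynomial extrapolation from times $1,\dots,q$. By the Hermite–Genocchi remainder formula, the $L^2$ error is at most
$$\binom{2q}q\Big(\frac{\sqrt q}\ell\Big)^q\le\Big(\frac{4\sqrt q}\ell\Big)^q\le\frac4\ell\qquad(1\le q\le\ell^2/64).$$
Apply (6) to the prediction and its target. Uniformly over these $q$, the joint law of the blocks $\{1,\dots,q\}$ and $\{2q+1,\dots,3q\}$ is at total variation distance $1-O(\ell^{-2/3})$ from the product of their laws.
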